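# A transform-free proof of the T-SVD for third-order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kilmer and Martin showed that every real third-order tensor is the t-product of an orthogonal tensor, an f-diagonal tensor and a second orthogonal tensor. The standard proof of this factorization, the T-SVD, passes to the Fourier domain and takes matrix SVDs there. These must be coordinated so that the factors come back real.

We give a short proof that stays over the real numbers. A weighted trace is maximized over a compact set, and two first-order conditions force the maximizer to be f-diagonal. The argument adapts a classical extremal principle and uses no Fourier transform, matrix SVD, eigenvalues or induction. With the spectral theorem for real symmetric matrices, we then show that the same maximizer has ordered singular tubes, and that truncating any ordered T-SVD is optimal in the Frobenius norm.

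*AMS classification:* 15A69, 15A18

*Keywords:* Multilinear algebra, t-product, singular value decomposition, trace maximization

## 1. Introduction

Third-order tensors arise whenever a matrix of data varies with a further parameter, as the frames of a video vary with time. The t-product of Kilmer and Martin [9] allows such arrays to be multiplied and factored much like matrices. Their central result is the T-SVD [9, Theorem 4.1]: every real $n_1\times n_2\times n_3$ tensor can be written as $\mathcal U*\mathcal S*\mathcal V^T$, with real orthogonal $\mathcal U,\mathcal V$ and real f-diagonal $\mathcal S$. When the singular values are in decreasing order, truncation of this factorization gives best approximations [9, Theorem 4.3].

The proof in [9] block diagonalizes the tensor with the discrete Fourier transform (DFT) and takes an SVD of each block. Lu et al. [10] observed that independently chosen SVDs need not give real factors, and they paired the choices in conjugate blocks. Maciala et al. [11] give a detailed version, which treats the self-conjugate blocks separately. Hoyos and Kileel [7] characterize the finite-dimensional unital $*$-algebras over which SVDs exist, with a Wedderburn–Artin decomposition in place of the DFT. All of these proofs reduce the problem to classical SVDs. The closest transform-free work we know is that of Ginzberg and Mavroyiakoumou [4], who drive the off-diagonal entries below any tolerance by nested iterations of generalized Givens rotations.

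Our contribution is a proof in which the whole factorization comes from a single maximization. The principle is classical. Extremizing a trace over unitary factors goes back to von Neumann [13], and Hunt [8] extremized an inner product on an orbit to prove the conjugacy of maximal tori. Brockett [2] used a trace with distinct weights to diagonalize and sort symmetric matrices, and Helmke and Moore [6] extended his approach to the SVD. As a route to the spectral theorem and the real matrix SVD, it appears in course exercises [12]. What we observe is that the argument never divides by an entry or normalizes a vector. It therefore works when the entries are tubes, although nonzero tubes may fail to be invertible. We have not seen it used to prove the T-SVD. The theorems themselves are those of [9].

The paper is arranged as follows. Section 2 fixes notation. Section 3 proves the T-SVD, and Section 4 treats ordering and optimal approximation. Section 5 compares the argument with earlier ones, and Section 6 gives conclusions.

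## 2. Tensor background and notation

All tensors are real, and the definitions in this section are those of [9]. We write the frontal slices of $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$ as $A^{(0)},\dots,A^{(n_3-1)}$, with superscripts read modulo $n_3$. The vectors $\mathcal A(i,j,:)$ are its *tubes*, and $\|\mathcal A\|_F^2$ is the sum of the squares of its entries.

**Definition 2.1.** Let $\mathcal A$ be $n_1\times n_2\times n_3$ and let $\mathcal B$ be $n_2\times m\times n_3$. The *t-product* $\mathcal A*\mathcal B$ has $\ell$th frontal slice $\sum_{j=0}^{n_3-1}A^{(\ell-j)}B^{(j)}$. The *transpose* $\mathcal A^T$ has $\ell$th frontal slice $(A^{(-\ell)})^T$.

**Definition 2.2.** The *identity tensor* $\mathcal I$ has frontal slices $I,0,\dots,0$. An $n\times n\times n_3$ tensor $\mathcal Q$ is *orthogonal* if $\mathcal Q^T*\mathcal Q=\mathcal Q*\mathcal Q^T=\mathcal I$. A tensor is *f-diagonal* if all of its frontal slices are diagonal.

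### 2.1. Tensors as matrices with circulant blocks

As in [1,5], we regard a tensor as a matrix of tubes, and each tube as a circulant matrix. Let $Z$ be the $n_3\times n_3$ cyclic shift, so that $Z^{n_3}=I$ and $Z^T=Z^{-1}$. The real polynomials in $Z$ form the algebra $\mathbb K$ of real circulants. It is commutative and closed under transposition, and we write $\mathbf 1$ for its identity.

Let $\mathbb K^{m\times n}$ be the space of real matrices made of $m\times n$ blocks from $\mathbb K$. The blocks of a matrix $S$ are written $s_{ij}$. Transpose, trace and norm have their ordinary meanings for these real matrices.

The map
$$
\mathcal A\ \longmapsto\ A=\sum_{\ell=0}^{n_3-1}A^{(\ell)}\otimes Z^{\ell}\tag{2.1}
$$
replaces each tube by its circulant, and is a linear bijection onto $\mathbb K^{n_1\times n_2}$. It takes t-products to matrix products because $Z^{n_3}=I$, and transposes to transposes because $Z^T=Z^{-1}$. It also takes $\mathcal I$ to $I$, and $\|A\|_F^2=n_3\|\mathcal A\|_F^2$.

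Thus f-diagonal tensors correspond to block diagonal matrices, and orthogonal tensors to members of
$$
O_n=\{Q\in\mathbb K^{n\times n}: Q^TQ=I\}.
$$
This group is closed and bounded, hence compact. From now on, a script letter and its plain counterpart are related by (2.1).

## 3. The product decomposition by trace maximization

We need one observation about traces.

**Lemma 3.1.** *If $M\in\mathbb K^{n\times n}$ and $\operatorname{tr}(QM)\le\operatorname{tr}(M)$ for all $Q\in O_n$, then $M$ is symmetric.*

**Proof.** Put $L=M^T-M$. For real $t$, the matrix $\exp(tL)$ lies in $\mathbb K^{n\times n}$ by its power series, and it is orthogonal because $L^T=-L$. Hence $\operatorname{tr}(\exp(tL)M)$ is largest at $t=0$. Differentiating gives $0=\operatorname{tr}(LM)=\tfrac12\|L\|_F^2$. □

**Theorem 3.2 (T-SVD).** *Every real $n_1\times n_2\times n_3$ tensor has a factorization*
$$
\mathcal A=\mathcal U*\mathcal S*\mathcal V^T,
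$$
*where $\mathcal U$ and $\mathcal V$ are real orthogonal tensors of sizes $n_1\times n_1\times n_3$ and $n_2\times n_2\times n_3$, and $\mathcal S$ is a real f-diagonal $n_1\times n_2\times n_3$ tensor.*

**Proof.** Transposing if necessary, assume $n_1\ge n_2$. Let $N\in\mathbb K^{n_1\times n_2}$ be block diagonal with blocks $d_i\mathbf 1$, where $d_i=n_2+1-i$. Among the matrices $S=U^TAV$ with $U\in O_{n_1}$ and $V\in O_{n_2}$, choose by compactness one that maximizes
$$
\varphi(S)=\operatorname{tr}(N^TS)=\sum_{i=1}^{n_2}d_i\operatorname{tr}(s_{ii}).\tag{3.1}
$$
Since $\varphi(QS)=\operatorname{tr}(Q\,SN^T)$ and $\varphi(SQ)=\operatorname{tr}(Q\,N^TS)$, Lemma 3.1 shows that both $SN^T$ and $N^TS$ are symmetric.

The block columns of $SN^T$ beyond the first $n_2$ are zero, so the same is true of its block rows. This gives $s_{ij}=0$ for $i>n_2$. For $i,j\le n_2$, the two symmetries read
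$$
d_j\,s_{ij}=d_i\,s_{ji}^T,\qquad d_i\,s_{ij}=d_j\,s_{ji}^T.\tag{3.2}
$$
Hence $d_j^2s_{ij}=d_i^2s_{ij}$, and $s_{ij}=0$ whenever $i\ne j$. So $S$ is block diagonal, and $A=USV^T$. □

The factors are real and orthogonal because the maximum was taken over such factors.

## 4. Approximation by products of tensors

Theorem 3.2 is the full statement of [9, Theorem 4.1]. The approximation theorem of [9] also depends on the order of the singular values, which we consider next. Put $r=\min(n_1,n_2)$ and $s_i=s_{ii}$. For symmetric matrices, $a\succeq b$ means that $a-b$ is positive semidefinite.

**Definition 4.1.** A T-SVD is *ordered* if the $s_i$ are symmetric and $s_1\succeq\cdots\succeq s_r\succeq0$.

This is exactly the convention of [9]. Indeed, the circulants have a common unitary eigenbasis in which their eigenvalues are the Fourier coefficients of the tubes. The definition thus says that each Fourier slice of $\mathcal S$ has a nonnegative, nonincreasing diagonal. The proofs do not use this translation.

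By the spectral theorem and interpolation, any real function of a symmetric $h\in\mathbb K$ is a real polynomial in $h$, and so belongs to $\mathbb K$. This has two consequences.

**Fact 1.** Let $h\in\mathbb K$ be symmetric, and let $e$ be the orthogonal projector onto the sum of its eigenspaces with negative eigenvalue. Then $e\in\mathbb K$, and $\operatorname{tr}(eh)$ is the sum of the negative eigenvalues. Hence $\operatorname{tr}(eh)\ge0$ implies $h\succeq0$.

**Fact 2.** If $a,b\in\mathbb K$ and $a,b\succeq0$, then $ab=a^{1/2}b\,a^{1/2}\succeq0$.

### 4.1. Ordering the singular tubes

**Theorem 4.2.** *The T-SVD obtained in the proof of Theorem 3.2 is ordered.*

**Proof.** Transposition preserves ordered T-SVDs, so again let $n_1\ge n_2=r$. Taking $i=j$ in (3.2) shows that each $s_i$ is symmetric.

First let $h=s_r$, with $e$ as in Fact 1. Multiplying block row $r$ of $S$ by the orthogonal matrix $\mathbf 1-2e$ changes $\varphi$ by $-2\operatorname{tr}(eh)$. By maximality $\operatorname{tr}(eh)\ge0$, so $s_r\succeq0$.

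Now let $h=s_i-s_{i+1}$ for some $i<r$, with $e$ again as in Fact 1. The matrix
$$
G=\begin{bmatrix}\mathbf 1-e&e\\ e&\mathbf 1-e\end{bmatrix}
$$
belongs to $O_2$, and
$$
G\begin{bmatrix}s_i&0\\0&s_{i+1}\end{bmatrix}G=\begin{bmatrix}s_i-eh&0\\0&s_{i+1}+eh\end{bmatrix}.
$$
Applying $G$ to block rows and columns $i,i+1$ of $S$ therefore changes $\varphi$ by $-\operatorname{tr}(eh)$. By maximality $\operatorname{tr}(eh)\ge0$, so $s_i\succeq s_{i+1}$. □

**Example 4.3.** Let $n_3=2$ and $A=\operatorname{diag}(\mathbf 1+Z,\mathbf 1-Z)$. This matrix is block diagonal, but no permutation of its blocks orders it. Here $h=2Z$ and $e=(\mathbf 1-Z)/2$, and $GAG=\operatorname{diag}(2\cdot\mathbf 1,0)$. One term of the ordered T-SVD reproduces $A$ exactly, whereas one term of the unordered factorization $IAI^T$ does not. So the next theorem needs the ordering.

### 4.2. Optimality of truncation

The following is [9, Theorem 4.3]. The proof adapts the usual argument for Fan's maximum principle [3], with circulants in place of scalar weights.

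**Theorem 4.4.** *Let $\mathcal A=\mathcal U*\mathcal S*\mathcal V^T$ be any ordered T-SVD of a real $n_1\times n_2\times n_3$ tensor, and let $1\le k<\min(n_1,n_2)$. Then*
$$
\mathcal A_k=\sum_{i=1}^k\mathcal U(:,i,:)*\mathcal S(i,i,:)*\mathcal V(:,i,:)^T
$$
*minimizes $\|\mathcal A-\mathcal B\|_F$ over all $\mathcal B=\mathcal X*\mathcal Y$ with $\mathcal X\in\mathbb R^{n_1\times k\times n_3}$ and $\mathcal Y\in\mathbb R^{k\times n_2\times n_3}$.*

**Proof.** Put $\lambda_i=s_i^2$ for $i\le r$ and $\lambda_i=0$ for $r<i\le n_1$, so that $SS^T=\operatorname{diag}(\lambda_1,\dots,\lambda_{n_1})$. Fact 2, applied to $(s_i-s_{i+1})(s_i+s_{i+1})$, gives $\lambda_1\succeq\cdots\succeq\lambda_{n_1}$. The tensor $\mathcal A_k$ has the required form, with $\mathcal X=\mathcal U(:,1{:}k,:)$, and
$$
\|A-A_k\|_F^2=\sum_{i>k}\operatorname{tr}(\lambda_i).
$$
Absorbing $U^T$ into $X$ and $V$ into $Y$, we must show that $\|S-XY\|_F^2$ is at least this sum for all $X\in\mathbb K^{n_1\times k}$ and $Y\in\mathbb K^{k\times n_2}$.

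Apply Theorem 3.2 to $X$, and let $W$ consist of the last $n_1-k$ block columns of the left orthogonal factor. Then $W^TW=I$ and $W^TX=0$, so $P=WW^T$ is an orthogonal projector with $PX=0$. Its diagonal blocks $p_i$ satisfy $0\preceq p_i\preceq\mathbf 1$, and
$$
\|S-XY\|_F^2\ \ge\ \|P(S-XY)\|_F^2=\operatorname{tr}(PSS^T)=\sum_i\operatorname{tr}(p_i\lambda_i).\tag{4.1}
$$
Since $\mathbb K$ is commutative,
$$
\sum_ip_i=\sum_{i,j}w_{ij}w_{ij}^T=\sum_{i,j}w_{ij}^Tw_{ij}=(n_1-k)\mathbf 1.
$$
It follows that
$$
\sum_ip_i\lambda_i-\sum_{i>k}\lambda_i=\sum_{i\le k}p_i(\lambda_i-\lambda_k)+\sum_{i>k}(\mathbf 1-p_i)(\lambda_k-\lambda_i).
$$
Every term on the right is positive semidefinite by Fact 2. Taking traces and using (4.1) completes the proof. □

As for matrices, the minimizer need not be unique.

## 5. Comparison with earlier proofs

The simplest complete proof of Theorem 3.2 that we know in the literature is the Fourier proof with conjugate pairing [10,11]. Like ours, it first identifies tensors with structured matrices. It then needs the following steps.

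- Block diagonalize with the DFT.
- Show that a tensor is real exactly when its Fourier blocks are conjugate symmetric.
- Invoke the complex SVD for one block of each conjugate pair, and conjugate the factors for the other.
- Invoke the real SVD for the self-conjugate blocks, whose number depends on the parity of $n_3$.
- Transform back, and verify that the factors are real and have the required structure.

Section 3 replaces these steps by the existence of a maximum, one derivative, and the two linear equations (3.2). No matrix decomposition is quoted. For $n_3=1$ the argument is a complete proof of the real matrix SVD, and for general $n_3$ it is no longer. The tensor theorem thus costs only as much as proving one of the results that the Fourier proof assumes. Compared with the iteration in [4], there is no pivot rule, intermediate QR factorization or convergence analysis.

For Theorem 4.4 the saving is in prerequisites. The proof in [9] is brief once the DFT and the complex Eckart–Young theorem are granted, while Section 4 uses neither. The Fourier construction remains the efficient way to compute the factors.

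## 6. Conclusions and future work

We have obtained the T-SVD of a real third-order tensor, together with its ordering, by maximizing one linear function over a compact set. Optimality of the truncations of an ordered T-SVD followed by a projection argument.

Section 3 uses only that $\mathbb K$ is an algebra of real matrices that contains the identity and is closed under transposition. The same proof therefore diagonalizes matrices over the complex numbers, the quaternions and the real group algebra of any finite group, in their standard real representations. Section 4 also uses commutativity, so it applies, for example, to the multilevel circulants that arise for higher-order tensors. These factorizations are known [4,7], but the present route to them needs no structure theory. A question for future work is whether ascent methods for (3.1), in the spirit of [6], are useful for algebras with no fast transform.
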